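\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf CRITICAL DIMENSIONS FOR UNIQUENESS IN A CLOSED-LOOP REACTION-DIFFUSION SYSTEM WITH NONLINEAR CONTROL DEVICES}\\[2mm]
\textit{(Claude. Autonomous unpublished manuscript)}
\end{center}

\noindent\textbf{Abstract.}
A reaction-diffusion equation controlled by finitely many devices through point measurements is studied under the hypotheses of the existence theorem of Dudziuk and Niezg\'odka. These allow a control term that is nonlinear in the signal and Lipschitz only in the $L^1$ norm. It is shown that a Lipschitz feedback law guarantees uniqueness exactly in dimensions $d\le2$. For $d\ge3$ and a given measurement point, one control term is constructed for which every solution branches in every time interval. This holds for all admissible initial data and reaction terms and all bounded Lipschitz $C^1$ laws with nonvanishing derivative. For a single monotone device with negative feedback and an $L^1$-Lipschitz constant in $L^\nu(0,T)$, uniqueness is guaranteed exactly when $d\le2$, or $d=3$ and $\nu\ge2$.

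\section{Introduction}

We consider the following closed-loop control system, introduced by Dudziuk and Niezg\'odka \cite{dn}:
\begin{equation}\label{main}
\left\{\begin{array}{ll}
u_t-\Delta u=f(u)+g(x,t;\kappa(t))&\text{on }Q_T=\Omega\times(0,T),\\
\beta_j\dot\kappa_j+\kappa_j=W_j(t,u(x_1^*,t),\ldots,u(x_n^*,t))&\text{on }(0,T),\ j=1,\ldots,m,\\
\partial u/\partial n=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0,\quad \kappa_j(0)=a_j.&
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$, and the temperature $u$ is read at the points $x_k^*$. The feedback laws $W_j$ turn the readings into the signal $\kappa=(\kappa_1,\ldots,\kappa_m)$, and the control term $g$ is the heat supplied by the devices.

Existence of solutions is proved in \cite{dn}, even for multivalued $W_j$. The last section of that paper announces, without a precise statement, that a uniqueness result can be added when the $W_j$ are Lipschitz continuous. Our purpose is to determine how far this is possible under the hypotheses of the existence theorem. We prove that it is possible for $d\le2$, and we construct examples showing that it is not for $d\ge3$. For one device that heats more when its signal grows, and whose signal is driven down when the readings grow, we find the exact range of uniqueness. If the control term of such a device does not depend on time, the range is $d\le3$.

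Existence theory for control by thermostats goes back to \cite{gs} (heat flow) and \cite{hns} (the Stefan problem). The uniqueness theorem closest to ours is due to Dudziuk \cite{d}. It holds in all dimensions for Lipschitz laws, but it concerns control terms that are linear in $\kappa$, and it replaces point measurements by averages.

The known examples of non-uniqueness in related problems are of two kinds. In the first kind the nonlinearity in the loop is not Lipschitz. This covers relay systems \cite{phn}, Volterra equations violating an Osgood-type condition \cite{mo}, and the scalar equations of Lavrentiev \cite{l} and Hartman \cite{h}, whose solutions branch everywhere. In the second kind the law is Lipschitz, but the output depends instantaneously on the input \cite{gl}.

In our examples the law may be as smooth as $-\tanh$, there is no instantaneous feedthrough, and the supplied heat is Lipschitz in the signal in the $L^1$ norm. The devices are nonlinear and act arbitrarily close to a measurement point. The two critical dimensions come from scaling. A unit of heat released at distance $\varrho$ from that point changes the signal by about $\varrho^{2-d}$, after a delay of about $\varrho^2$. For general feedback the gain $\varrho^{2-d}$ decides. For negative feedback it is the product $\varrho^{4-d}$ of gain and delay.

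The paper is arranged as follows. Section~\ref{s2} contains the definitions and the main theorems. The control terms are constructed in Section~\ref{s3}, and the theorems are proved in Section~\ref{s4}. The heat kernel estimates are collected in Section~\ref{s5}.

\section{Definition of solutions and the main theorems}\label{s2}

We write $|\xi|=\sum_j|\xi_j|$ for $\xi\in\R^m$, and $g[\kappa](x,t)=g(x,t;\kappa(t))$. Put
\[
K=C([0,T];\R^m),\qquad X=L^2(0,T;L^\infty(\Omega)),
\]
\[
M_R=\{\kappa\in W^{1,\infty}(0,T;\R^m):\ \|\kappa_j\|_\infty+\|\dot\kappa_j\|_\infty\le R,\ j=1,\ldots,m\}.
\]
The set $M_R$ is convex and compact in $K$. Our assumptions are those of \cite{dn}, specialized to Lipschitz laws:
\begin{enumerate}[(I)]
\item $\Omega\subset\R^d$ is a bounded $C^1$ domain and $x_1^*,\ldots,x_n^*\in\Omega$.
\item $f$ is locally Lipschitz, $f(0)=0$ and $f(s)s\le c_1+c_2s^2$.
\item $u_0\in L^\infty(\Omega)$, $\beta_j>0$ and $a_j\in\R$.
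\item $W_j:[0,T]\times\R^n\to\R$ is continuous, $|W_j|\le C_j$ with $C_j>0$, and $W_j(t,r)$ is Lipschitz in $r$ uniformly in $t$.
\item With\footnote{In \cite{dn} the constant $S$ is printed with $2$ in place of $2C_j$. The estimate from which it is derived, in Section 4.1 there, gives $2C_j$. Our examples satisfy (V) for every $S$.} $S=\max_j\{|a_j|+C_j+(|a_j|+2C_j)/\beta_j\}$:
\begin{enumerate}[a)]
\item $g[\kappa]\in X$ for all $\kappa\in K$;
\item $\|g[\kappa^1]-g[\kappa^2]\|_{L^1(Q_T)}\le c_3\sum_j\|\kappa^1_j-\kappa^2_j\|_\infty$ for $\kappa^1,\kappa^2\in M_S$;
\item $\{g[\kappa]:\kappa\in M_S\}$ is bounded in $L^q(0,T;L^p(\Omega))$ for some finite $p>1$, $q\ge2$ with $\frac d{2p}+\frac1q<1$.
\end{enumerate}
\end{enumerate}

For $F\in X$ let $u_F$ be the bounded weak solution of $u_t-\Delta u=f(u)+F$ with the initial and boundary conditions of (\ref{main}). It is continuous on $\Omega\times(0,T]$; see Section~\ref{s5}. The signal generated by $F$ is $\Psi(F)\in K$, where
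\begin{equation}\label{psi}
\Psi_j(F)(t)=a_je^{-t/\beta_j}+\frac1{\beta_j}\int_0^te^{-(t-\tau)/\beta_j}\,W_j\big(\tau,u_F(x_1^*,\tau),\ldots,u_F(x_n^*,\tau)\big)\,d\tau .
\end{equation}

\begin{definition}
A couple $(u,\kappa)$ with $\kappa\in K$ is a solution of (\ref{main}) if $u=u_{g[\kappa]}$ and $\kappa=\Psi(g[\kappa])$.
\end{definition}

This is the notion of solution used in \cite{dn}. Each of $u$ and $\kappa$ determines the other, so we also call $\kappa$ a solution.

\begin{definition}
\begin{enumerate}[a)]
\item A function $\ell\ge0$ is a \emph{Lipschitz weight} of $g$ if, for a.e.\ $t$ and all $\xi,\xi'\in\R^m$,
\[
\|g(\cdot,t;\xi)-g(\cdot,t;\xi')\|_{L^1(\Omega)}\le\ell(t)\,|\xi-\xi'| .
\]
\item A \emph{regular law} is a bounded Lipschitz function $w\in C^1(\R)$ whose derivative has no zeros.
\item The system is \emph{thermostatic} if $g$ is nondecreasing in every $\xi_j$ and every $W_j$ is nonincreasing in every $r_k$.
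\item The system is \emph{decentralized} if, whenever $W_j$ depends on $r_k$, there is a neighbourhood of $x_k^*$ on which, for all $t$, the term $g$ depends on $\xi$ only through $\xi_j$.
\end{enumerate}
\end{definition}

An integrable Lipschitz weight gives (V\,b). Every system with $m=1$ is decentralized. The first two theorems concern feedback of arbitrary sign.

\begin{theorem}\label{t1}
If $d\le2$ and (I)--(V) hold, then (\ref{main}) has at most one solution.
\end{theorem}

\begin{theorem}\label{t2}
Let $d\ge3$ and $m=n=1$, and let $\Omega$ and $x^*=x_1^*$ satisfy (I). There is a function $h(x,t;\xi)$, depending only on $x^*$ and $T$, with the following property. Take any $f,u_0,\beta_1,a_1$ as in (II) and (III), any regular law $W_1(t,r)=w(r)$, and
\[
g(x,t;\xi)=g_1(x,t)\,\xi+\varepsilon h(x,t;\xi)\qquad\text{with any }g_1\in L^\infty(Q_T),\ \varepsilon>0 .
\]
Then (I)--(V) hold. For every solution $\bar\kappa$ and all $0\le t'<t''\le T$, there are continuum many solutions that coincide with $\bar\kappa$ on $[0,t']$ and are pairwise distinct on $[0,t'']$.
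\end{theorem}

Solutions exist by \cite{dn}. Thus, after an arbitrarily small multiple of $h$ is added to a linear device, no initial state has a unique solution. The next two theorems show how much is regained for thermostatic systems.

\begin{theorem}\label{t3}
Let $d=3$ and let (I)--(V) hold. If the system is thermostatic and decentralized, and $g$ has a Lipschitz weight in $L^2(0,T)$, then (\ref{main}) has at most one solution.
\end{theorem}

\begin{theorem}\label{t4}
Assume (I)--(III) with $u_0=0$ and $a_j=0$. Let $w$ be a decreasing regular law with $w(0)=0$. In each case below there is a control term with $|g|\le1$ and $g(x,t;0)=0$ for which the system is thermostatic, satisfies (I)--(V), and has a nonzero solution besides the zero solution:
\begin{enumerate}[a)]
\item $d\ge4$, $m=n=1$, $W_1=w(r_1)$; the term $g$ is independent of $t$ and has a constant Lipschitz weight;
\item $d=3$, $m=n=1$, $W_1=w(r_1)$; the term $g$ has a Lipschitz weight $Ct^{-1/2}$;
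\item $d=3$, $m=n=2$, $x_1^*\ne x_2^*$, $W_1=w(r_2)$, $W_2=w(r_1)$; the term $g$ is independent of $t$ and has a constant Lipschitz weight.
\end{enumerate}
In a) and c) there are continuum many solutions. In a) and b), for any given $\alpha\in(0,1)$, one can take $g$ to be $\alpha$-H\"older in $\xi$ uniformly in $(x,t)$.
\end{theorem}

So in Theorem~\ref{t3} the dimension cannot be raised, the exponent $2$ cannot be lowered, and decentralization cannot be dropped. Theorems \ref{t1}, \ref{t3} and \ref{t4} give:

\begin{coro}
Let $1\le\nu\le\infty$. Uniqueness holds for all thermostatic systems with $m=1$ that satisfy (I)--(V) and have a Lipschitz weight in $L^\nu(0,T)$ if and only if $d\le2$, or $d=3$ and $\nu\ge2$.
\end{coro}

Finally, under (I)--(V) alone, uniqueness cannot be restored by a small displacement of the measurement point.

\begin{theorem}\label{t5}
Let $d\ge3$, let $\Omega$ and $f$ be as in (I) and (II), and let $\Omega'\Subset\Omega$. There are data with $n=1$, $m=d+1$ and bounded $g$, satisfying (III)--(V) and independent of $x_1^*$, for which (\ref{main}) has at least two solutions for every $x_1^*\in\Omega'$.
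\end{theorem}

\section{Construction of the control terms}\label{s3}

\subsection{A pulsed device}\label{pulse}

Let $d\ge3$. For $j\ge1$ set
\[
\lambda_j=2^{-j^2},\quad P_j=\lambda_{j+2},\quad \theta_j=\lambda_{j+3},\quad \varrho_j=2^{-6j},\quad A_j=\frac{\lambda_j}{\theta_j\varrho_j^2}=2^{18j+9},
\]
\[
B_j=B(x^*,\varrho_j),\qquad E_j=[0,T]\cap\bigcup_{k\ge1\text{ odd}}[k2^{-j},\,k2^{-j}+\theta_j],
\]
and define
\begin{equation}\label{h}
h(x,t;\xi)=\sum_{j\ge1}A_j\one_{B_j}(x)\one_{E_j}(t)\sin(\xi/P_j).
\end{equation}
Since $|E_j|\le2^jT\theta_j$, the sum has finitely many nonzero terms for a.e.\ $t$, and its majorant $\sum_jA_j\one_{E_j}$ lies in $L^q(0,T)$ for every $q<\infty$. The function $\ell=\sum_jA_j|B_j|P_j^{-1}\one_{E_j}$ is a Lipschitz weight of $h$, and
\[
\int_0^T\ell\le C\sum_j2^j\varrho_j^{d-2}\,\frac{\lambda_j}{P_j}\le C\sum_j2^{j-6j+4j+4}<\infty .
\]
Hence $g_1\xi+\varepsilon h$ satisfies (V).

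A pulse of generation $j$ is so short that it samples a single phase of $\sin(\kappa/P_j)$. It then displaces the signal by an amount of order up to $\lambda_j$, which is many periods of generation $j-1$. The phase met by one pulse can therefore be adjusted through the phase met by an earlier pulse of the next generation.

\subsection{A monotone device made of shells}\label{shell}

Let $d\ge3$. Fix an integer $N\ge1$ with $N/(N+2)\ge\alpha$. Fix $\varphi\in C_c^\infty((\frac14,2))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac12,1]$. Let $\chi$ equal $0$ on $(-\infty,\frac12]$, equal $1$ on $[1,\infty)$, and be affine in between. For a number $\Lambda\ge64$, to be chosen later, put
\[
\tau_j=\Lambda^{-j},\qquad b_j=\tau_{j+2}^{N+2},\qquad \varphi_j(x)=\varphi\big(|x-x^*|/\sqrt{\tau_j}\big),
\]
\begin{equation}\label{gshell}
g(x,t;\xi)=\sum_{j\ge1}(-1)^j\,\tau_j^N\,\varphi_j(x)\,e_j(t)\,\chi\big((-1)^j\xi/b_j\big).
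\end{equation}
Here $e_j\equiv1$ if $d\ge4$, and $e_j=\one_{[0,\tau_j]}$ if $d=3$.

The supports of the $\varphi_j$ are disjoint, so $|g|\le1$. Every term is nondecreasing in $\xi$ and vanishes at $\xi=0$. The $j$-th term varies with $\xi$ only where $b_j/2<|\xi|<b_j$, and these ranges are disjoint. Its Lipschitz constant as a map into $L^1(\Omega)$ is at most
\[
C\,e_j(t)\,\tau_j^{N+d/2}/b_j=C\Lambda^{2N+4}\,e_j(t)\,\tau_j^{(d-4)/2}.
\]
The supremum over $j$ is therefore a Lipschitz weight. It is bounded if $d\ge4$, and is at most a constant times $t^{-1/2}$ if $d=3$. So (V) holds. The uniform H\"older continuity follows from $|g|\le1$ and
\[
\tau_j^N\min\{1,\,2|\xi-\xi'|/b_j\}\le2\Lambda^{2N}|\xi-\xi'|^{N/(N+2)} .
\]

\subsection{Two devices of variable size}\label{two}

Let $d=3$. Choose $\varrho_*>0$ so that the balls $B(x_k^*,3\varrho_*)$, $k=1,2$, are disjoint and lie in $\Omega$. Let $\zeta$ be continuous and nonincreasing, with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Put
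\begin{equation}\label{gtwo}
g(x;\xi)=\sum_{k=1}^2\sgn(\xi_k)\,\zeta\left(\frac{|x-x_k^*|}{\min\{\varrho_*,|\xi_k|^{1/3}\}}\right),
\end{equation}
where the $k$-th term is $0$ if $\xi_k=0$. Then $|g|\le1$. The $k$-th term is nondecreasing in $\xi_k$, and its integral is a constant multiple of $\sgn(\xi_k)\min\{\varrho_*^3,|\xi_k|\}$. By monotonicity, the $L^1$ distance between two values of this term is the difference of their integrals. So $g$ has a constant Lipschitz weight, and (V) holds.

\section{The proofs of the main theorems}\label{s4}

Let $G(t,x,y)$ be the Neumann heat kernel of $\Omega$, and put
\[
H(t,x,y)=\int_0^tG(\tau,x,y)\,d\tau,\qquad V_x[F](t)=\int_0^t\!\!\int_\Omega H(t-s,x,y)F(y,s)\,dy\,ds .
\]
We use Lemmas \ref{a1}--\ref{a3} of the Appendix, which compare differences of signals with the potentials $V_x$. We abbreviate $\|F(\cdot,s)\|_{L^p(\Omega)}$ to $\|F(s)\|_p$.

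The function $\mu(z)=z(1+\log_+(T/z))$, with $\mu(0)=0$, is nondecreasing, and $\int_{0}^1dz/\mu(z)=\infty$. By Osgood's lemma, a continuous $Y\ge0$ vanishes identically if $Y(t)\le\int_0^t\phi\,\mu(Y)\,ds$ for all $t$ and some integrable $\phi\ge0$. Combining this lemma with a logarithmic interpolation is an idea familiar from Yudovich's theorem \cite{y}.

\subsection{Uniqueness in dimensions one and two}

Assumption (V\,b) involves the supremum norm over all of $[0,T]$. We first localize it along a given pair of signals.

\begin{lemma}\label{loc}
Assume (V\,b), and let $\kappa^1,\kappa^2\in M_{S'}$ with $S'<S$. Put $\delta=\kappa^1-\kappa^2$ and $F=g[\kappa^1]-g[\kappa^2]$. Then $\|F(t)\|_1=\ell(t)|\delta(t)|$ for some $\ell\ge0$ with $\int_0^T\ell\le4mc_3$.
\end{lemma}

\begin{proof}
Where $\delta=0$ we have $F=0$, and there we put $\ell=0$. By Vitali's covering theorem, the set $\{\delta\ne0\}$ is, up to a null set, a disjoint union of closed intervals $I_i$ with $d_i:=\max_{I_i}|\delta|\le2\min_{I_i}|\delta|$. Fix finitely many of them. Choose Lipschitz functions $0\le\chi_i\le1$ with disjoint supports, such that $\chi_i=1$ on $I_i$ and $|\delta|\le2d_i$ on the support of $\chi_i$.

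For $\eta>0$ let $N_i=\lceil d_i/\eta\rceil$. For $\vartheta\in[0,1)$ and $\iota\in\{0,1\}$ define
\[
\kappa^{\vartheta,\iota}=\kappa^2+\vartheta\delta+\sum_i\left(\frac{\lfloor N_i\vartheta\rfloor+\iota}{N_i}-\vartheta\right)\chi_i\,\delta .
\]
We have $\kappa^2+\vartheta\delta\in M_{S'}$, and the sum is $O(\eta)$ in $W^{1,\infty}$ uniformly in $\vartheta$. So $\kappa^{\vartheta,\iota}\in M_S$ for small $\eta$. Also $|\kappa^{\vartheta,1}-\kappa^{\vartheta,0}|\le2\eta$. Thus (V\,b) gives
\[
\sum_i\int_{I_i}\Big\|g\Big[\kappa^2+\tfrac{\lfloor N_i\vartheta\rfloor+1}{N_i}\delta\Big](t)-g\Big[\kappa^2+\tfrac{\lfloor N_i\vartheta\rfloor}{N_i}\delta\Big](t)\Big\|_1dt\le2mc_3\eta .
\]
Integrate over $\vartheta\in[0,1)$. The integer $\lfloor N_i\vartheta\rfloor$ takes each of the values $0,\ldots,N_i-1$ on a set of measure $1/N_i$, so the triangle inequality yields
\[
\sum_i\frac1{\eta N_i}\int_{I_i}\|F(t)\|_1\,dt\le2mc_3 .
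\]
As $\eta\to0$ we have $\eta N_i\to d_i$. Since $d_i\le2|\delta|$ on $I_i$, we get $\sum_i\int_{I_i}\ell\le4mc_3$. The finite family was arbitrary, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\kappa^1,\kappa^2$ be solutions. By Lemma~\ref{a3}\,c) they lie in $M_{S'}$ for some $S'<S$. Take $\delta,F,\ell$ from Lemma~\ref{loc}. If $\delta(s)\ne0$, apply (\ref{interp}) with $\eta=\min\{T,|\delta(s)|\}$. Since $d\le2$, we have $\int_\eta^T\tau^{-d/2}d\tau\le C\log(T/\eta)$. Hence
\[
\int_\Omega H(t-s,x_k^*,y)|F(y,s)|\,dy\le C\big(\|F(s)\|_\infty+\ell(s)\big)\,\mu(|\delta(s)|),
\]
and this also holds if $\delta(s)=0$. Lemma~\ref{a3}\,a) now gives
\[
|\delta(t)|\le C\int_0^t\big(\|F(s)\|_\infty+\ell(s)\big)\,\mu(|\delta(s)|)\,ds .
\]
The first factor in the integrand is integrable by (V\,a) and Lemma~\ref{loc}. Therefore $\delta=0$.
\end{proof}

\subsection{Branching in every time interval}

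\begin{proof}[Proof of Theorem \ref{t2}]
Take $h$ from (\ref{h}) and write $V=V_{x^*}$. The assumptions were verified in Subsection~\ref{pulse}. Choose $\bar t\in(t',t'')\cap2^{-j_0}\mathbb Z$ for some $j_0\ge1$. For $j>j_0$ put
\[
t_j=\bar t+2^{-j},\qquad I_j=[t_j,t_j+\theta_j].
\]
Then $I_j$ is the first pulse of generation $j$ after $\bar t$, and $E_j\cap(\bar t,t_j)=\emptyset$. Let $J>j_0+1$ satisfy $t_{J-1}<t''$; it will be enlarged in Step 3. For $j\ge J$ put $\phi_j=\bar\kappa(t_j)/P_j$, and choose $\psi_j\in[-\pi,\pi]$ and $\sigma_j\in\{-1,1\}$ with
\begin{equation}\label{phase}
\sigma_j\big(\sin(\phi_j+\psi_j)-\sin\phi_j\big)\ge1 .
\end{equation}
In particular $\psi_j\ne0$.

\smallskip\noindent\emph{Step 1: prescribed phases.}
Let $Z$ be the set of sequences $(z_j)_{j\ge J}$ in $[0,1]$, with the product topology. For $(\kappa,z)\in M_S\times Z$ define a source $F[\kappa,z]$ as follows. For $t\le\bar t$ it equals $g[\bar\kappa]$. For $t>\bar t$ it equals $g[\kappa]$, except that for $j\ge J$ and $t\in I_j$ the factor $\sin(\kappa(t)/P_j)$ in the $j$-th term of (\ref{h}) is replaced by
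\[
\sin\Big(\phi_j+\psi_jz_j+\frac{\kappa(t)-\kappa(t_j)}{P_j}\Big).
\]
These sources lie in a bounded subset of $X$ that does not depend on $J$. By dominated convergence they depend continuously on $(\kappa,z)$ in $L^1(Q_T)$.

Write $\delta=\kappa-\bar\kappa$, and suppose that
\begin{equation}\label{fp}
\kappa=\Psi(F[\kappa,z]).
\end{equation}
Then $\delta=0$ on $[0,\bar t\,]$ by Lemma~\ref{a3}\,a). If in addition
\begin{equation}\label{match}
\delta(t_j)\in P_j(\psi_jz_j+2\pi\mathbb Z)\qquad\text{for all }j\ge J,
\end{equation}
then $F[\kappa,z]=g[\kappa]$, and $\kappa$ is a solution of (\ref{main}).

\smallskip\noindent\emph{Step 2: the effect of one pulse.}
Put $\epsilon_j=\sigma_j\sgn w'$. We claim that there is $c_0>0$ such that, under (\ref{fp}) and for $j>J$,
\begin{equation}\label{ends}
\begin{array}{ll}
\delta(t_{j-1})=o(\lambda_j)&\text{if }z_j=0,\\
\epsilon_j\,\delta(t_{j-1})\ge c_0\lambda_j-o(\lambda_j)\quad&\text{if }z_j=1.
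\end{array}
\end{equation}
In this step all constants, and all $o(\cdot)$ terms as $j\to\infty$, are uniform in $J$, $\kappa$ and $z$.

On $(\bar t,t_{j-1})$ the generations $j_0<i<j$ are inactive, and generation $j$ is active only on $I_j$. Put $\Pi_j=\varepsilon A_j\one_{B_j}(x)\one_{I_j}(t)$. On $\Omega\times(0,t_{j-1})$ we can then write
\[
F[\kappa,z]-g[\bar\kappa]=\big(\sin(\phi_j+\psi_jz_j)-\sin\phi_j\big)\,\Pi_j+F'+F''.
\]
Here $F'$ comes from the linear term and the generations $i\le j_0$. The term $F''$ comes from the generations $i>j$ and from the variation of $\kappa$ and $\bar\kappa$ on $I_j$.

Since $\theta_j+2\varrho_j^2\le2^{-j}$, estimates (\ref{up}) and (\ref{low}) give, for large $j$,
\[
V[\Pi_j]\le C\lambda_j\ \text{ on }[0,T],\qquad V[\Pi_j](t_{j-1})\ge c\lambda_j .
\]
Both $\kappa$ and $\bar\kappa$ vary by at most $S\theta_j$ on $I_j$. A generation $i>j$ has $2^{i-j}$ pulses in $(\bar t,t_{j-1})$. So by (\ref{up}), on $[0,t_{j-1}]$,
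\[
V[|F''|]\le C\frac{\theta_j}{P_j}\lambda_j+C\sum_{i>j}2^{i-j}\lambda_i=o(\lambda_j).
\]
Next, $|F'|\le C|\delta|$ pointwise, with $C$ depending on $j_0$, and $F'=0$ for $t\le\bar t$. Let $D_j=\max_{[0,t_{j-1}]}|\delta|$. As $\int_\Omega H(t,x^*,y)\,dy=t$, we get $V[|F'|]\le C4^{-j}D_j$ on $[0,t_{j-1}]$.

Lemma~\ref{a3}\,a) now yields $D_j\le C\lambda_j+C4^{-j}D_j$. Hence $D_j\le C\lambda_j$ for large $j$, and
\[
V[|F'|+|F''|](t_{j-1})=o(\lambda_j).
\]
The first line of (\ref{ends}) follows from Lemma~\ref{a3}\,a). The second follows from (\ref{phase}) and Lemma~\ref{a3}\,b), with $\sigma=\sigma_j$, $F_+=\Pi_j$ and $F_-=|F'|+|F''|$.

\smallskip\noindent\emph{Step 3: matching all phases.}
We use the Poincar\'e--Miranda argument in infinitely many variables. Since $P_{j-1}=\lambda_{j+1}=o(\lambda_j)$, we can fix $J$ so large that, for $j>J$, the error terms in (\ref{ends}) and the number $2\pi P_{j-1}$ are all smaller than $c_0\lambda_j/4$ in absolute value. For $j>J$ choose an integer $n_{j-1}$ with
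\[
\big|2\pi n_{j-1}P_{j-1}-\tfrac12\epsilon_jc_0\lambda_j\big|\le\pi P_{j-1},
\]
and put
\[
R_j(\kappa,z)=\epsilon_j\big(\delta(t_{j-1})-P_{j-1}(\psi_{j-1}z_{j-1}+2\pi n_{j-1})\big).
\]
This differs from $\epsilon_j\delta(t_{j-1})-c_0\lambda_j/2$ by less than $c_0\lambda_j/4$. So under (\ref{fp}),
\begin{equation}\label{signs}
R_j<0\ \text{ if }z_j=0,\qquad R_j>0\ \text{ if }z_j=1 .
\end{equation}

Fix $z^*\in[0,1]$. Map $(\kappa,z)$ to $(\Psi(F[\kappa,z]),\tilde z)$, where $\tilde z_J=z^*$ and, for $j>J$, $\tilde z_j$ is the point of $[0,1]$ nearest to $z_j-R_j(\kappa,z)$. By Lemma~\ref{a3}\,c) this is a continuous map of the compact convex set $M_S\times Z$ into itself. It has a fixed point by the Schauder--Tychonoff theorem.

At the fixed point (\ref{fp}) holds, so (\ref{signs}) excludes $z_j\in\{0,1\}$ for $j>J$. Therefore $R_j=0$ for all $j>J$, which gives (\ref{match}). Thus $\kappa$ is a solution, it equals $\bar\kappa$ on $[0,\bar t\,]$, and
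\[
\kappa(t_J)=\bar\kappa(t_J)+P_J(\psi_Jz^*+2\pi n_J).
\]
Since $\psi_J\ne0$, different $z^*\in[0,1]$ give different values at the time $t_J<t''$.
\end{proof}

\subsection{Uniqueness for thermostatic systems in dimension three}

We count the whole future effect of a portion of heat at the moment of its release. That effect has a favourable sign, so only the part not yet delivered has to be estimated. This way of rewriting a delayed term is standard in the stability theory of delay equations; see \cite{b}.

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\kappa^1,\kappa^2$ be solutions, and let $\ell\in L^2(0,T)$ be the Lipschitz weight. Put
\[
\delta=\kappa^1-\kappa^2,\qquad F=g[\kappa^1]-g[\kappa^2],\qquad Y(t)=\int_0^t\ell^2|\delta|^2\,ds .
\]
Fix $j$. Let $U$ be the union of the neighbourhoods, given by decentralization, of those points $x_k^*$ whose readings enter $W_j$. Since $g$ is monotone, $\delta_j(s)F(y,s)\ge0$ for $y\in U$. The kernel $k_j$ of Lemma~\ref{a2} is nonpositive. It is bounded for $y\notin U$ by (\ref{gauss}).

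By Lemma~\ref{a2}, $e^{t/\beta_j}\delta_j(t)=z(t)+\omega(t)$, where
\begin{align*}
z(t)&=\int_0^t\!\!\int_U\int_s^Tk_j(\tau,s,y)F(y,s)\,d\tau\,dy\,ds,\\
\omega(t)&=\int_0^t\!\!\int_{\Omega\setminus U}\int_s^tk_jF\,d\tau\,dy\,ds-\int_0^t\!\!\int_U\int_t^Tk_jF\,d\tau\,dy\,ds .
\end{align*}
The function $z$ is absolutely continuous, since $|\dot z(s)|\le C\|F(s)\|_\infty$. It satisfies $z(0)=0$ and $(z+\omega)\dot z\le0$ a.e.

Fix $t$ and let $E=\sup_{[0,t]}|\omega|$. On $[0,t]$ we have $\dot z\le0$ a.e.\ where $z>E$, and $\dot z\ge0$ a.e.\ where $z<-E$. Hence $|z|\le E$ on $[0,t]$, and
\begin{equation}\label{rem}
|\delta_j(t)|\le2\sup_{[0,t]}|\omega| .
\end{equation}

The first term of $\omega(t)$ is bounded in absolute value by $C\int_0^t\ell|\delta|\,ds\le CY(t)^{1/2}$. In the second term, (\ref{gauss}) with $d=3$ gives
\[
\int_U\int_t^T|k_jF|\,d\tau\,dy\le C\min\big\{\|F(s)\|_\infty,\ (t-s)^{-1/2}\ell(s)|\delta(s)|\big\}.
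\]
For $0<\eta\le T$, use the first bound where $t-s<\eta$ and the second elsewhere. The Cauchy--Schwarz inequality gives
\[
\omega(t)^2\le C\eta\|F\|_X^2+CY(t)\big(1+\log(T/\eta)\big).
\]
Take $\eta=\min\{T,Y(t)\}$, or let $\eta\to0$ if $Y(t)=0$. Then $\omega(t)^2\le C\mu(Y(t))$. The right-hand side is nondecreasing in $t$, so (\ref{rem}), used for every $j$, gives $|\delta|^2\le C\mu(Y)$. Consequently $Y(t)\le C\int_0^t\ell^2\mu(Y)\,ds$. Hence $Y=0$, and then $\delta=0$.
\end{proof}

\subsection{Thermostatic systems that leave the state of rest}

\begin{proof}[Proof of Theorem \ref{t4}]
Take $g$ from (\ref{gshell}) in cases a) and b), and from (\ref{gtwo}) in case c). Its stated properties were checked in Section~\ref{s3}. We have $\Psi(0)=0$, so $\kappa=0$ is a solution. Since $|g|\le1$, the constants of Lemma~\ref{a3} can be taken independent of $\kappa$ and $\Lambda$.

The map $\Phi(\kappa)=\Psi(g[\kappa])$ is continuous on $K$ and has values in the compact set $M_S$. By Schauder's theorem it suffices to find a nonempty closed convex set $\mathcal C\subset K$ with $0\notin\mathcal C$ and $\Phi(\mathcal C)\subset\mathcal C$.

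\smallskip\noindent\emph{Cases a) and b).}
Let $\Lambda$ be so large that $\tau_1\le T$ and $B(x^*,3\sqrt{\tau_1})\subset\Omega$, and write $V=V_{x^*}$. Put $I_j=[3\tau_{j+1},4\tau_{j+1}]\subset[0,\tau_j]$ and
\[
\mathcal C=\{\kappa\in K:\ (-1)^j\kappa\ge b_j\text{ on }I_j\text{ for all }j\ge1\}.
\]
This set is nonempty, because the $I_j$ are disjoint and accumulate only at $0$, and $b_j\to0$.

Let $\kappa\in\mathcal C$, $j\ge2$ and $t\in I_{j-1}=[3\tau_j,4\tau_j]$. The $j$-th term of (\ref{gshell}), multiplied by $(-1)^j$, is always nonnegative and equals $\tau_j^N\varphi_j$ on $I_j$. So
\[
(-1)^jg[\kappa]\ge\tau_j^N\varphi_j\one_{I_j}-\sum_{i\ne j}\tau_i^N\varphi_i .
\]
Since $I_j\subset[0,t-2\tau_j]$, estimates (\ref{low}), (\ref{up}) and (\ref{far}) give, respectively,
\begin{align*}
V[\tau_j^N\varphi_j\one_{I_j}](t)&\ge c\,\tau_j^{N+1}|I_j|=c\,\Lambda^{-1}\tau_j^{N+2},\\
\sum_{i>j}V[\tau_i^N\varphi_i](t)&\le C\tau_j\sum_{i>j}\tau_i^{N+1}\le C\Lambda^{-2}\tau_j^{N+2},\\
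\sum_{i<j}V[\tau_i^N\varphi_i](t)&\le C\tau_j^{N+2}\sum_{k\ge1}\Lambda^{Nk}e^{-c\Lambda^k}\le C\Lambda^{-2}\tau_j^{N+2}.
\end{align*}
The constants do not depend on $j$, $\Lambda$ or $x^*$. As $w$ is decreasing, Lemma~\ref{a3}\,b) with $F^2=0$ yields
\[
(-1)^{j-1}\Phi(\kappa)(t)\ge\big(c\Lambda^{-1}-C\Lambda^{-2}\big)\tau_j^{N+2}\ge\Lambda^{-N-2}\tau_j^{N+2}=b_{j-1},
\]
provided $\Lambda$ is large. Thus $\Phi(\mathcal C)\subset\mathcal C$.

\smallskip\noindent\emph{Case c).}
For a small $t_*>0$ let
\[
\mathcal C=\{\kappa\in K:\ \kappa_1(t)\ge t^4\text{ and }\kappa_2(t)\le-t^4\text{ for }0\le t\le t_*\}.
\]
Let $\kappa\in\mathcal C$, $0<t\le t_*$ and $\varrho=(t/4)^{4/3}$. If $t_*$ is small, then $\varrho\le\varrho_*$ and $2\varrho^2\le t/2$. On $\Omega\times(0,t)$ we have
\[
g[\kappa]\ge\one_{B(x_1^*,\varrho)}\one_{[t/4,t/2]}-\one_{\Omega\setminus B(x_1^*,\varrho_*)}.
\]
The second signal is driven by the reading at $x_1^*$. So Lemma~\ref{a3}\,b), (\ref{low}) and (\ref{far}) give
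\[
-\Phi_2(\kappa)(t)\ge ct^{11/3}-Ct^2e^{-c/t}\ge t^4
\]
for small $t_*$. The same argument for $-g[\kappa]$ at $x_2^*$ gives $\Phi_1(\kappa)(t)\ge t^4$. Thus $\Phi(\mathcal C)\subset\mathcal C$.

\smallskip
In cases a) and c) the system is autonomous. For each $t_0\in[0,T)$, the solution just found can be delayed by $t_0$ and extended by zero. The resulting solutions are distinct, because $t_0=\inf\{t:\kappa(t)\ne0\}$.
\end{proof}

\subsection{An arbitrary measurement point}

\begin{proof}[Proof of Theorem \ref{t5}]
The first $d$ signals will record the position $x^*=x_1^*$, and the device (\ref{gshell}) will then be centred there. Let $u_0=0$, $a_j=0$, $\beta_j=1$ and $w=-\tanh$.

Choose $\omega_1,\ldots,\omega_d\in C_c^\infty(0,T/3)$ orthonormal with respect to $e^t\,dt$. Choose $\chi_0\in C_c^\infty(\Omega)$ with $\chi_0=1$ on $\Omega'$. Put
\[
\bar u(x,t)=\chi_0(x)\,x\cdot(\omega_1(t),\ldots,\omega_d(t)),\qquad g_0=\bar u_t-\Delta\bar u-f(\bar u).
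\]
For $j\le d$ let $W_j(t,r)=\omega_j(t)w_0(r)$, where $w_0$ is bounded, Lipschitz, and equal to the identity on the range of $\bar u$. Let $W_{d+1}(t,r)=\omega_0(t)w(r)$, where $\omega_0$ is smooth, equals $0$ on $[0,T/3]$ and equals $1$ on $[2T/3,T]$.

Let $\hat g$ be the function (\ref{gshell}) centred at the origin. The preceding proof shows that one value of $\Lambda$ serves for all centres in $\Omega'$ and the time horizon $T/3$. With $\xi'=(\xi_1,\ldots,\xi_d)$, put
\[
g(x,t;\xi)=g_0(x,t)+\one_{\{t>2T/3\}}\,\hat g\big(x-e^t\xi',\,t-\tfrac{2T}3;\,\xi_{d+1}\big).
\]
This function is bounded. Since $|\nabla_x\hat g|\le C\sup_j\tau_j^{N-1/2}<\infty$, it has an integrable Lipschitz weight. So (III)--(V) hold.

Let $x^*\in\Omega'$. On $[0,2T/3]$ the solution has $u=\bar u$ and $\kappa_{d+1}=0$; in particular $u(\cdot,2T/3)=0$. By (\ref{psi}), $(\kappa_1,\ldots,\kappa_d)(t)=e^{-t}x^*$ for all $t\ge T/3$. On $[2T/3,T]$ the problem for $(u,\kappa_{d+1})$ is therefore that of Theorem~\ref{t4}\,a) or b), which has at least two solutions.
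\end{proof}

\section{Appendix}\label{s5}

A bounded $C^1$ domain has the extension property. Hence, by \cite[Theorem 3.2.9]{dav} and conservation of mass, for $0<t\le T$,
\begin{equation}\label{gauss}
0\le G(t,x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad\int_\Omega G(t,x,y)\,dy=1 .
\end{equation}
By the maximum principle, $G$ dominates the Dirichlet heat kernel of any ball in $\Omega$. Scaling then gives
\begin{equation}\label{glow}
G(t,x,y)\ge ct^{-d/2}\qquad\text{if }|x-y|^2\le t\text{ and }B(x,2\sqrt t)\subset\Omega .
\end{equation}

Assumption (II) implies $f(s)\sgn s\le C(1+|s|)$. Truncating $f$ and comparing with the solution of $\dot y=C(1+y)+\|F(t)\|_\infty$, $y(0)=\|u_0\|_\infty$, one obtains in the usual way a unique bounded weak solution $u_F$ for each $F\in X$. The bound $|u_F|\le y$ is uniform on bounded subsets of $X$. Duhamel's formula gives a representative of $u_F$ that is continuous on $\Omega\times(0,T]$.

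\begin{lemma}\label{a1}
For $x\in\Omega$, $t,\eta\in(0,T]$ and $\phi\in L^\infty(\Omega)$,
\begin{equation}\label{interp}
\int_\Omega H(t,x,y)|\phi(y)|\,dy\le\eta\|\phi\|_\infty+C\|\phi\|_1\int_\eta^T\tau^{-d/2}\,d\tau .
\end{equation}
If $d\ge3$, $\varrho>0$ and $I\subset[0,T]$ is measurable, then
\begin{align}
V_x[\one_{B(x,\varrho)}\one_I](t)&\le C\varrho^2\,|I\cap[0,t]|,\label{up}\\
V_x[\one_{\Omega\setminus B(x,\varrho)}](t)&\le Ct^2e^{-c\varrho^2/t}.\label{far}
\end{align}
If moreover $B(x,3\varrho)\subset\Omega$ and $I\subset[0,t-2\varrho^2]$, then
\begin{equation}\label{low}
V_x[\one_{B(x,\varrho)\setminus B(x,\varrho/2)}\one_I](t)\ge c\varrho^2|I| .
\end{equation}
The constants depend only on $\Omega$ and $T$.
\end{lemma}

\begin{proof}
For (\ref{interp}), use $\int G\,dy=1$ when $\tau\le\eta$ and $G\le C\tau^{-d/2}$ when $\tau>\eta$. Integrating (\ref{gauss}) in time gives $H\le C|x-y|^{2-d}$, hence (\ref{up}). Integrating it in space gives $\int_{|y-x|\ge\varrho}G(\tau,x,y)\,dy\le Ce^{-c\varrho^2/\tau}$, hence (\ref{far}). Finally, integrating (\ref{glow}) over the times $[\varrho^2,2\varrho^2]$ gives $H(t-s,x,y)\ge c\varrho^{2-d}$ for $s\in I$ and $|y-x|\le\varrho$. This proves (\ref{low}).
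\end{proof}

In the next two lemmas we assume (I)--(IV), and $F^1,F^2$ belong to a fixed bounded set $\mathcal B\subset X$. The constants may depend on $\mathcal B$ and on the data, but not on the measurement points.

\begin{lemma}\label{a2}
With $F=F^1-F^2$,
\[
e^{t/\beta_j}\big(\Psi_j(F^1)-\Psi_j(F^2)\big)(t)=\int_0^t\!\!\int_\Omega\int_s^tk_j(\tau,s,y)F(y,s)\,d\tau\,dy\,ds,
\]
where
\[
k_j(\tau,s,y)=\beta_j^{-1}e^{\tau/\beta_j}\sum_{k=1}^n\gamma_{jk}(\tau)\,\Gamma_k(\tau,s,y),
\]
\[
c\,G(\tau-s,x_k^*,y)\le\Gamma_k(\tau,s,y)\le C\,G(\tau-s,x_k^*,y),
\]
and $\gamma_{jk}(\tau)$ is a difference quotient of $W_j(\tau,\cdot)$ in the $k$-th variable, taken at arguments in a fixed bounded set.
\end{lemma}

\begin{proof}
The function $v=u_{F^1}-u_{F^2}$ solves $v_t-\Delta v=bv+F$ with $v(0)=0$. Here $|b|\le L$, where $L$ is a Lipschitz constant of $f$ on an interval containing the ranges of all $u_{F'}$, $F'\in\mathcal B$. The function $e^{Lt}v$ solves the same equation with potential $b+L\in[0,2L]$ and source $e^{Lt}F$.

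Iterating Duhamel's formula represents $e^{Lt}v$ by a series of nonnegative kernels. The zeroth kernel is $G$. By the semigroup property, the $i$-th is at most $(2L(\tau-s))^iG/i!$. Thus
\[
v(x_k^*,\tau)=\int_0^\tau\!\!\int_\Omega\Gamma_k(\tau,s,y)F(y,s)\,dy\,ds,\qquad e^{-LT}G\le\Gamma_k\le e^{LT}G .
\]
Changing one argument at a time, write the difference of the two values of $W_j$ as $\sum_k\gamma_{jk}(\tau)v(x_k^*,\tau)$. Where $v(x_k^*,\tau)=0$, take the quotient with increment $1$. Substituting into (\ref{psi}) and applying Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}\label{a3}
\begin{enumerate}[a)]
\item $|\Psi(F^1)(t)-\Psi(F^2)(t)|\le C\sum_kV_{x_k^*}[|F^1-F^2|](t)$.
\item Let $W_j(t,r)=w(r_k)$ with a regular law $w$. Suppose that $\sigma(F^1-F^2)\ge F_+-F_-$ on $\Omega\times(0,t)$, where $\sigma\in\{-1,1\}$ and $0\le F_\pm\in X$. Then
\[
\sigma\sgn(w')\,\big(\Psi_j(F^1)-\Psi_j(F^2)\big)(t)\ge c\,V_{x_k^*}[F_+](t)-C\,V_{x_k^*}[F_-](t).
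\]
\item $\Psi(X)\subset M_{S'}$ for some $S'<S$, and $\Psi:\mathcal B\to K$ is continuous with respect to the norm of $L^1(Q_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows from Lemma~\ref{a2}, since the $\gamma_{jk}$ are bounded. In b), $|w'|$ is bounded away from zero on bounded sets. Therefore
\[
cH(t-s,x_k^*,y)\le\sgn(w')\int_s^tk_j(\tau,s,y)\,d\tau\le CH(t-s,x_k^*,y),
\]
which gives the claim.

For c), the signal $\kappa=\Psi(F)$ satisfies $|\kappa_j|\le|a_j|+C_j(1-e^{-T/\beta_j})$ and $|\dot\kappa_j|\le(|a_j|+2C_j)/\beta_j$. This gives $S'$. By a) and (\ref{interp}),
\[
\|\Psi(F^1)-\Psi(F^2)\|_K\le C\eta+C_\eta\|F^1-F^2\|_{L^1(Q_T)}
\]
for every $\eta\in(0,T]$, which proves continuity.
\end{proof}

\section{Concluding remarks}

Each of two additional hypotheses restores uniqueness in all dimensions. The first is that $\|g(\cdot,t;\xi)-g(\cdot,t;\xi')\|_\infty\le\ell(t)|\xi-\xi'|$ with $\ell\in L^1(0,T)$. This covers the linear devices of \cite[Section 3]{dn}, and uniqueness follows from Lemma~\ref{a3}\,a) and Gronwall's inequality. Theorem~\ref{t4} shows that for $d\ge3$ this Lipschitz condition cannot be replaced by a H\"older condition of any exponent below one. The second hypothesis is that $g$ is independent of $\xi$ near the measurement points. Then $H(\cdot,x_k^*,\cdot)$ is bounded on the relevant set, and the same argument applies after Lemma~\ref{loc}.

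Two questions are left open. The function $h$ of Theorem~\ref{t2} has a majorant in $L^q(0,T)$ for every finite $q$, but it is unbounded, and we do not know whether a bounded $h$ can have the same property. In Theorem~\ref{t4}\,a) the Lipschitz weight is large, and we do not know whether, for $d=4$, a sufficiently small constant weight implies uniqueness for a single time-independent thermostatic device.

\begin{thebibliography}{99}
\bibitem{b} T.~A. Burton, \emph{Stability by Fixed Point Theory for Functional Differential Equations}, Dover, 2006.
\bibitem{dav} E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{d} G. Dudziuk, The model of closed-loop control by thermostats: properties and numerical simulations, arXiv:1305.5442 (2013).
\bibitem{dn} G. Dudziuk, M. Niezg\'odka, Closed-loop control of a reaction-diffusion system, arXiv:1109.4530 (2011).
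\bibitem{gs} K. Glashoff, J. Sprekels, An application of Glicksberg's theorem to set-valued integral equations arising in the theory of thermostats, \emph{SIAM J. Math. Anal.} 12 (1981), 477--486.
\bibitem{gl} C. Guiver, H. Logemann, Well-posedness of Lur'e systems with feedthrough, arXiv:2508.16221 (2025).
\bibitem{h} P. Hartman, A differential equation with non-unique solutions, \emph{Amer. Math. Monthly} 70 (1963), 255--259.
\bibitem{hns} K.-H. Hoffmann, M. Niezg\'odka, J. Sprekels, Feedback control via thermostats of multidimensional two-phase Stefan problems, \emph{Nonlinear Anal.} 15 (1990), 955--976.
\bibitem{l} M. Lavrentieff, Sur une \'equation diff\'erentielle du premier ordre, \emph{Math. Z.} 23 (1925), 197--209.
\bibitem{mo} W. Mydlarczyk, W. Okrasi\'nski, On a generalization of the Osgood condition, \emph{J. Inequal. Appl.} 5 (2000), 497--504.
\bibitem{phn} A.~Yu. Pogromsky, W.~P.~M.~H. Heemels, H. Nijmeijer, On solution concepts and well-posedness of linear relay systems, \emph{Automatica} 39 (2003), 2139--2147.
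\bibitem{y} V.~I. Yudovich, Non-stationary flow of an ideal incompressible liquid, \emph{USSR Comput. Math. Math. Phys.} 3 (1963), 1407--1456.
\end{thebibliography}

\end{document}
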